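# Spectral Estimates by Signed Paths: An exact formula for kernels with a density on atomless spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We bound the spectral gap of a reversible sub-Markov kernel on a Polish space from below by means of the signed overlaps of a set of paths. The bound does not require Kienitz's path reconstruction property, and for every path set it is at least as good as his. If the kernel has a density and the stationary measure has no atoms, nothing is lost: the supremum of the bound over path sets, with one self-avoiding path for almost every pair of states, equals the spectral gap. Kernels with a density on spaces with atoms are covered after the atoms are split into intervals. Examples show that the usual weighted congestion bounds can be worse by an arbitrarily large factor, however their paths and weights are chosen.

Key words: Canonical Paths; Spectral Gap; Poincaré Inequality; Overlap Kernel

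## 1 Introduction and Framework

Path methods bound the spectral gap by measuring how heavily the edges of a chain are used. We show that a path method can recover the gap exactly, provided that crossings in opposite directions are allowed to cancel.

Let $S$ be a Polish space, $\pi$ a probability measure on $S$, and $K$ a sub-Markov kernel for which $Q(dv,dw)=\pi(dv)K(v,dw)$ is symmetric. Put
$$r(x)=K(x,S),\qquad Lf=rf-Kf,\qquad \Pi f=\pi(f),\qquad \nabla f(v,w)=f(w)-f(v).$$
The Dirichlet form and the spectral gap are
$$\mathcal E(f,f)=\frac12\int(\nabla f)^2\,dQ=\langle f,Lf\rangle,\qquad \lambda_1=\inf_{Var_\pi[f]\ne0}\frac{\mathcal E(f,f)}{Var_\pi[f]}.$$
Thus $\|e^{-tL}-\Pi\|_{2\to2}=e^{-\lambda_1t}$. We say that $K$ *has a density* if
$$K(x,dy)=q(x,y)\,\pi(dy),\tag{1}$$
and then take $q$ finite and symmetric. This is the setting of Kienitz [K 00], where $K(x,dy)=k(x,y)\mu(dy)$ and $\pi=h\mu$ with $h>0$.

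**Definition 1.1** *A path set $\Gamma$ assigns measurably to $\pi\otimes\pi$-almost every $(x,y)$ a finite sequence $\gamma_{xy}$ of states leading from $x$ to $y$. Under (1), $\Gamma$ is admissible if almost every path has distinct vertices and $q>0$ on each of its edges.*

For a function $\phi$ on $S^2$, let $\phi[\gamma]$ be the sum of $\phi$ over the directed edges of $\gamma$. Throughout, $X$ and $Y$ are independent with law $\pi$, and $\gamma=\gamma_{XY}$. Given a weight $\omega:S^2\to(0,\infty)$, let $\kappa^{\Gamma,\omega}$ be the least $\kappa$ such that
$$\mathbb E\Big(\omega^{-1}[\gamma]\cdot(\omega1_A)[\gamma]\Big)\le\kappa\,Q(A)\quad\text{for all Borel }A\subset S^2,\tag{2}$$
with the value $\infty$ if there is none.

Kienitz assumes a *path reconstruction property* (p.r.p.). It says that an edge, its index and the length of its path determine the endpoints, and that the resulting change of variables has a density. This change of variables identifies $\kappa^{\Gamma,\omega}$ with the constant in [K 00, Theorem 3.6]. For $\omega(v,w)=(h(v)k(v,w))^p$ it gives the constant $\kappa^\Gamma(p)$ of his main result [K 00, Theorem 3.1], namely
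$$\lambda_1^{-1}\le\kappa^\Gamma(p).$$
(The form in [K 00] has no factor $\frac12$. We use the stronger reading of that theorem, which its proof supplies.)

These constants have an intrinsic limitation. By (2) and the Cauchy–Schwarz inequality,
$$\mathbb E\,\phi[\gamma]^2\le\kappa^{\Gamma,\omega}\int\phi^2\,dQ\qquad(\phi\ge0).\tag{3}$$
Hence, for every measurable pseudometric $d$,
$$\mathbb E\,d(X,Y)^2\le\kappa^{\Gamma,\omega}\int d^2\,dQ.\tag{4}$$
This remains true for random paths, that is, for multicommodity flows. It can force $\kappa^{\Gamma,\omega}$ to be much larger than $\lambda_1^{-1}$.

In Section 2 we define a constant $\sigma^\Gamma$ from the absolute row sums of a kernel that records signed overlaps of paths. Section 3 shows that, for every reversible $K$ and all $\Gamma$ and $\omega$,
$$\lambda_1^{-1}\le\sigma^\Gamma\le\kappa^{\Gamma,\omega}.\tag{5}$$
Our main result, proved in Section 4, is that if $K$ has a density and $\pi$ has no atoms, then
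$$\lambda_1^{-1}=\inf_{\Gamma\text{ admissible}}\sigma^\Gamma.\tag{6}$$
No boundedness, continuity or additional integrability of $q$ is needed. The nearly optimal paths are built from the generator. They may be long, and we do not claim that they obey the p.r.p. Section 5 includes an example in which short, explicit paths already give the exact value.

Congestion bounds for finite chains are due to Diaconis and Stroock [DS 91] and Sinclair [S 92], and Kahale [Ka 97] optimized the weights. They were carried to continuous spaces in [K 00] and by Yuen [Y 00]. Recent refinements use transport flows [C+ 25] or replace path length by routing energy [CGVY 26].

The closest precedent is the work of Guattery and Miller [GM 00]. They introduced edge directions into embeddings of finite graphs and showed that, for electrical flows, the largest eigenvalue of the Gram matrix gives the gap exactly. Elementary norm estimates for such signed matrices are studied in [CGT 05]. The exact statement in [GM 00] exchanges one eigenvalue problem for another, and passing to row sums can lose an unbounded factor (Section 5.2). Formula (6) uses only row sums and only one path per pair. To obtain it, we add circulations which make the flows from different starting points orthogonal, and then realize these flows exactly by deterministic self-avoiding paths.

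## 2 Overlap Kernels

In this section and the next, $K$ need not have a density. The paths may also be random, in which case $\mathbb E$ includes their randomness. We replace the p.r.p. by the following condition.

**(L)** The measure $A\mapsto\mathbb E\,1_A[\gamma]$ has a density $\rho\in L^2(Q)$ with respect to $Q$.

By (3), condition (L) holds whenever some $\kappa^{\Gamma,\omega}$ is finite.

We label a path either by its starting point, $Z_1=X$, or by both endpoints, $Z_2=(X,Y)$. Fix $i\in\{1,2\}$ and let $\nu_i$ be the law of $Z_i$. Under (L), disintegration gives measures $m_e$ on the label space, of mass $\rho(e)$, such that
$$\mathbb E\big(u(Z_i)\,\phi[\gamma]\big)=\int\phi(e)\,m_e(u)\,Q(de).\tag{7}$$
Write $\check e$ for the reversal of the edge $e$. The net traffic through $e$ is the signed measure $j_e=m_e-m_{\check e}$.

**Definition 2.1** *The overlap kernel $N_i$ is given by*
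$$\nu_i(dz)\,N_i(z,dz')=\frac1{2i}\int j_e(dz)\,j_e(dz')\,Q(de).\tag{8}$$
*The overlap constants are*
$$\sigma_i^\Gamma=\inf_{c\in\mathbb R,\ \psi>0}\ \operatorname*{ess\,sup}_z\ \frac1{\psi(z)}\int\psi(z')\,\big|N_i(z,\cdot)+c\,\nu_i\big|(dz')\tag{9}$$
*and $\sigma^\Gamma=\min(\sigma_1^\Gamma,\sigma_2^\Gamma)$. They are infinite if (L) fails.*

By (L), the right side of (8) is a finite symmetric signed measure. If $\nu_i(A)=0$, then $m_e(A)=0$ for almost every $e$. Thus $N_i$ is well defined.

**Remark 2.2** On a finite space, let $J_x(e)$ be the mean number of crossings of $e$ by $\gamma_{xY}$, minus the mean number of crossings of $\check e$. Then
$$N_1(x,\{x'\})=\pi(x')\sum_e\frac{J_x(e)J_{x'}(e)}{Q(e)},$$
with one orientation chosen for each edge. Edges used in the same direction contribute positively, and edges used in opposite directions contribute negatively.

Let $\mathcal H$ be the space of antisymmetric functions in $L^2(Q)$, with inner product $\frac12\int\phi\phi'\,dQ$. Then $\|\nabla f\|_{\mathcal H}^2=\mathcal E(f,f)$ and $\nabla^*\nabla=L$. For bounded $u$, the function $j(u):e\mapsto j_e(u)$ lies in $\mathcal H$, and (7) gives
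$$\mathbb E\big(u(Z_i)\,\phi[\gamma]\big)=\langle j(u),\phi\rangle_{\mathcal H}\qquad(\phi\in\mathcal H).\tag{10}$$

## 3 Poincaré Inequalities

**Theorem 3.1** *Let $K$ be a reversible sub-Markov kernel on a Polish space. For every path set $\Gamma$ and every weight $\omega$,*
$$\lambda_1^{-1}\le\sigma_1^\Gamma\le2\kappa^{\Gamma,\omega}\qquad\text{and}\qquad\lambda_1^{-1}\le\sigma_2^\Gamma\le\kappa^{\Gamma,\omega}.$$
*In particular, $\sigma^\Gamma\le\kappa^\Gamma(p)$ under the hypotheses of [K 00, Theorem 3.1].*

**Proof:**
We may assume (L). Fix $c$ and $\psi$, and let $s$ be the essential supremum in (9). We use Schur's test. The measure $\nu_i(dz)|N_i(z,\cdot)+c\nu_i|(dz')$ is symmetric, and
$$2|u(z)u(z')|\le u(z)^2\frac{\psi(z')}{\psi(z)}+u(z')^2\frac{\psi(z)}{\psi(z')}.$$
Therefore
$$\iint|u(z)u(z')|\,\big|N_i(z,\cdot)+c\nu_i\big|(dz')\,\nu_i(dz)\le s\|u\|_2^2.\tag{11}$$

For bounded $f$, define $u$ by $u(Z_i)=\mathbb E(f(Y)-f(X)\mid Z_i)$. Then $\nu_i(u)=0$ and $\|u\|_2^2=i\,Var_\pi[f]$. Since $\nabla f[\gamma]=f(Y)-f(X)$, equations (10), (8) and (11) give
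$$\|u\|_2^4=\langle j(u),\nabla f\rangle_{\mathcal H}^2\le i\,\langle u,N_iu\rangle\,\mathcal E(f,f)\le i\,s\,\|u\|_2^2\,\mathcal E(f,f).$$
Hence $Var_\pi[f]\le s\,\mathcal E(f,f)$. Both sides are continuous on $L^2(\pi)$, so $\lambda_1^{-1}\le\sigma_i^\Gamma$.

Now suppose $\kappa=\kappa^{\Gamma,\omega}<\infty$. By (3), (7) and duality, $\int m_e(u)^2\,Q(de)\le\kappa\|u\|_2^2$ for $u\ge0$. As $|j_e|\le m_e+m_{\check e}$, the kernel $|N_i|$ acts on $L^2(\nu_i)$ with norm at most $2\kappa/i$. For $s>2\kappa/i$ put
$$\psi=\sum_{n\ge0}s^{-n}|N_i|^n1.$$
This function is finite almost everywhere, and satisfies $\psi\ge1$ and $|N_i|\psi\le s\psi$. Taking $c=0$ in (9) gives $\sigma_i^\Gamma\le s$. □

## 4 Orthogonal Path Sets

**Theorem 4.1** *Let $K$ be a reversible sub-Markov kernel with a density on a Polish space, and suppose that $\pi$ has no atoms. For every real $s>\lambda_1^{-1}$ there is a deterministic admissible path set which satisfies (L) and has*
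$$N_1(x,\cdot)=s\,\delta_x\quad\text{for almost every }x.$$
*Consequently, with the infima taken over admissible path sets,*
$$\lambda_1^{-1}=\inf_\Gamma\sigma_1^\Gamma=\inf_\Gamma\sigma^\Gamma.$$

If $\lambda_1=0$, the assertion follows from Theorem 3.1. We therefore fix $\lambda=\lambda_1>0$ and $s>1/\lambda$. Up to null sets, we identify $(S,\pi)$ with $[0,1)$ under Lebesgue measure.

Note first that
$$\lambda\le r\le1\quad\text{almost everywhere}.\tag{12}$$
Indeed, if $A\subset\{r\le\lambda-\epsilon\}$, then
$$\lambda\pi(A)(1-\pi(A))\le Q(A\times A^c)\le(\lambda-\epsilon)\pi(A),$$
which is impossible when $\pi(A)$ is positive and small.

### 4.1 The Green operator and a square root

Paths can only produce operators that are represented by measures, so the spectral theorem alone will not suffice. Let $\mathcal R$ consist of the operators
$$Af(x)=a_0(x)f(x)+\int a_1(x,y)f(y)\,\pi(dy)$$
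for which the operator with coefficients $|a_0|,|a_1|$ is bounded on $L^2(\pi)$. Let $\|A\|_{\mathcal R}$ be the norm of the latter operator. Since $\pi$ has no atoms, $A$ determines $a_0$ and $a_1$.

This norm is submultiplicative and dominates $\|A\|$. Absolutely convergent series converge in $\mathcal R$, by monotone convergence. Thus $\mathcal R$ is a Banach algebra, and $A\mapsto a_0$ is multiplicative. Every Hilbert–Schmidt operator $H$ lies in $\mathcal R$, with $\|H\|_{\mathcal R}\le\|H\|_{HS}$. Spectra in algebras of this kind were studied by Arendt [A 81]; we prove what we need directly.

**Lemma 4.2** *Let $G$ be the inverse of $L$ on functions of mean zero, with $G1=0$. Then $G$ and $B=(sI-G)^{1/2}$ belong to $\mathcal R$. The multiplication part of $G$ is $1/r$.*

**Proof:**
The operator $U=I-\frac12L-\Pi\in\mathcal R$ is positive semidefinite, with norm $\beta=1-\lambda/2$. We claim that
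$$\limsup_{n\to\infty}\|U^n\|_{\mathcal R}^{1/n}\le\beta.\tag{13}$$
Let $K_M$ have density $(q-M)^+$, and put $D=I-\frac12(r-K_M)$. Then $H=U-D$ has a bounded integral kernel, so it is Hilbert–Schmidt. The operator $D$ is self-adjoint with nonnegative coefficients, so
$$\|D\|_{\mathcal R}=\|D\|=\sup\{\langle f,Df\rangle:f\ge0,\ \|f\|_2=1\}.$$
For such an $f$ and $t>0$, put $f_2=f1_{\{f>t\}}$ and $f_1=f-f_2$. Then $\pi(f_2)\le1/t$, and
$$\langle f,K_Mf\rangle\le\langle f_2,Kf_2\rangle+2\langle f_1,K_Mf\rangle\le\langle f_2,Kf_2\rangle+2t\|K_M1\|_2.$$
Using (12), we obtain
$$\begin{aligned}\langle f,(r-K_M)f\rangle&\ge\lambda\|f_1\|_2^2+\mathcal E(f_2,f_2)-2t\|K_M1\|_2\\&\ge\lambda(1-t^{-2})-2t\|K_M1\|_2.\end{aligned}$$
By dominated convergence, $\|K_M1\|_2\to0$ as $M\to\infty$. Given $\beta'>\beta$, we can thus choose first $t$ and then $M$ so that $\|D\|\le\beta'$. The identity
$$U^n=D^n+\sum_{l=0}^{n-1}D^lHU^{n-1-l}$$
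now gives $\|U^n\|_{\mathcal R}\le(\beta')^n+n(\beta')^{n-1}\|H\|_{HS}$. This proves (13).

It follows that $G=\frac12\sum_{n\ge0}U^n(I-\Pi)$ lies in $\mathcal R$. Its multiplication part is $1/r$ because $GL=I-\Pi$.

Finally, let $z_0=1-1/(2s)\in(\beta,1)$. The function
$$F(z)=\Big(s-\frac1{2(1-z)}\Big)^{1/2}=\Big(s\,\frac{z_0-z}{1-z}\Big)^{1/2}$$
is analytic for $|z|<z_0$. By (13), its Taylor series at $U$ converges in $\mathcal R$. Hence $B=F(U)(I-\Pi)+\sqrt s\,\Pi$ lies in $\mathcal R$. □

### 4.2 Circulations

**Definition 4.3** *An edge kernel is a measurable family $\xi=(\xi_x)$ of finite positive measures on $S^2$ such that*
$$\int\xi_x(\phi)^2\,\pi(dx)\le\mathrm{const}\cdot\int\phi^2\,dQ\quad\text{for all Borel }\phi\ge0.$$
*It is diffuse if, for almost every $x$, both marginals of $\xi_x$ are absolutely continuous with respect to $\pi$. An operator $\mathcal H\to L^2(\pi)$ is diffuse if it has the form $\xi\phi(x)=\xi_x(\phi)$ for a diffuse edge kernel $\xi$.*

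We record three consequences.

1. Diffuse operators form a vector space, since reversing all edges changes the sign of the operator on $\mathcal H$. For the same reason they can be multiplied by bounded functions of $x$.
2. If $Q(E)=0$, then $\xi_x(E)=0$ for almost every $x$. In particular, $\xi_x$ does not charge the diagonal for almost every $x$.
3. If $A\in\mathcal R$ has $a_0=0$ and $\xi$ is any edge kernel, then $A\xi$ is represented on $\mathcal H$ by the edge kernel $\int(a_1^+(x,y)\xi_y+a_1^-(x,y)\check\xi_y)\,\pi(dy)$. By 2, these measures are absolutely continuous with respect to $Q$.

By 1 and 3, left multiplication by elements of $\mathcal R$ preserves diffuse operators.

**Lemma 4.4** *There is a diffuse operator $C:\mathcal H\to L^2(\pi)$ with $C\nabla=0$ and $CC^*=I$.*

**Proof:**
Choose $\delta>0$ such that $\{q\ge\delta\}$ has positive measure. By the Lebesgue density theorem, this set fills more than three quarters of the product of two disjoint intervals $[a,a+2l)$ and $[b,b+2l)$. Hence
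$$W=\big\{(v,w)\in[a,a+l)\times[b,b+l):\ q(v+il,w+jl)\ge\delta\text{ for all }i,j\in\{0,1\}\big\}$$
has positive measure. To $t=(v,w)\in W$ attach the closed path
$$c_t=(v,\ w,\ v+l,\ w+l,\ v).$$
Different $c_t$ have no edge in common, in either orientation.

Put $R(t)=q^{-1}[c_t]\in(0,4/\delta]$ and $\Lambda\phi(t)=\phi[c_t]/R(t)$. By the Cauchy–Schwarz inequality,
$$\int_W(\Lambda\phi)^2R\,dt\le\int_W(q\phi^2)[c_t]\,dt\le\int\phi^2\,dQ.$$
Regard $\Lambda$ as a map from $\mathcal H$ to $L^2(W,R\,dt)$. Its adjoint sends $g$ to the function which equals $g(t)/q(e)$ on each edge $e$ of $c_t$, takes the opposite value on $\check e$, and vanishes elsewhere. Thus $\Lambda\Lambda^*=I$. Also $\Lambda\nabla=0$, because $c_t$ is closed.

Let $R_0=\int_WR\,dt$, and give $W$ the probability measure $R\,dt/R_0$. Let $\tau(v,w)$ be the distribution function of $v+w$, evaluated at $v+w$. Then $\tau$ has law $\pi$, and up to null sets it generates the same $\sigma$-field as $v+w$. Define
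$$C\phi(x)=\sqrt{R_0}\;\mathbb E_W(\Lambda\phi\mid\tau=x).$$
This is $\Lambda$ followed by the adjoint of the isometry $u\mapsto R_0^{-1/2}u\circ\tau$. Hence $CC^*=I$ and $C\nabla=0$.

The defining formula represents $C$ by an edge kernel. This kernel is diffuse because, given $v+w$, each of $v$ and $w$ has an absolutely continuous law. □

### 4.3 From operators to paths

By (12), the formula
$$P\phi(x)=\frac1{r(x)}\int\phi(x,w)\,K(x,dw)$$
defines an edge kernel, which describes one jump from $x$. On $\mathcal H$ we have $\nabla^*=-rP$. Lemma 4.2 and property 3 therefore give
$$-G\nabla^*=P+(G-1/r)\,rP=P+\zeta\quad\text{on }\mathcal H,\tag{14}$$
where $\zeta$ is an edge kernel with $\zeta_x\ll Q\ll\pi\otimes\pi$.

The next lemma adapts the standard construction of a random path that follows a flow.

**Lemma 4.5** *For almost every $x$ there is a random path $\eta_x$ from $x$, with at least one edge and with law measurable in $x$, such that:*

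*(a) its endpoint has law $\pi$;*

*(b) on the event that it has $n$ edges, its last $n$ vertices have a joint density with respect to $\pi^{\otimes n}$;*

*(c) $\mathbb E\,\phi[\eta_x]=(P+\zeta)\phi(x)$ for all $\phi\ge0$.*

**Proof:**
Let $g$ be the density of $\zeta_x$ with respect to $\pi\otimes\pi$, chosen jointly measurable with $x$. Put $\alpha=q(x,\cdot)/r(x)$. By (14), $(P+\zeta)\nabla f=\pi(f)-f$. Applying this to a countable measure-determining family of functions shows that, for almost every $x$,
$$o(v):=1+\int g(v,w)\,\pi(dw)=\alpha(v)+\int g(w,v)\,\pi(dw)\quad\text{for almost every }v.$$

Make a first jump from $x$ with density $\alpha$. Afterwards, at a state $v$, stop with probability $1/o(v)$, and otherwise move according to the subprobability density $g(v,\cdot)/o(v)$.

Let $o'$ be the expected occupation density of the vertices after the initial one. The second expression for $o$ and induction on the number of steps give $o'\le o$. Since $o$ is integrable, the path stops almost surely. Its endpoint has the probability density $o'/o\le1$, so $o'=o$. This proves (a) and (c). Property (b) is clear from the construction. □

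To remove randomness, we extract a uniform variable from the endpoint $y$. The selection rule below is the Poisson functional representation of Li and El Gamal [LE 18].

**Lemma 4.6** *There are measurable functions $V=V(X,Y)\in S$ and $\Theta=\Theta(X,Y)\in[0,1]$ such that:*

*(a) $(Y,V)$ has law $\pi(dy)K(y,dv)/r(y)$;*

*(b) given $X$, the law of $V$ is absolutely continuous with respect to $\pi$;*

*(c) $\Theta$ is uniform and independent of $(X,V)$;*

*(d) $\mathbb P(Y=F(X,V,\Theta))=0$ for every measurable $F$.*

**Proof:**
Split the binary digits of $Y$ into two independent uniform variables $Y'$ and $Y''$. The variable $\Xi=X+Y'\bmod1$ is uniform. It is independent of $X$, and it is also independent of $Y$. Moreover, $Y''$ is independent of $(X,\Xi)$.

Use $\Xi$ to encode a unit-rate Poisson process $t_1<t_2<\cdots$ with independent marks $z_1,z_2,\ldots$ of law $\pi$. Given $Y$, the points $(z_n,t_n/q(Y,z_n))$ with $q(Y,z_n)>0$ form a Poisson process of intensity $K(Y,dz)\,dt$. Let $\iota$ be the index of its earliest point, and set $V=z_\iota$. This gives (a). Given $X$, each $z_n$ has law $\pi$, which gives (b).

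The index $\iota$ takes countably many values. Given $(X,\Xi,\iota)$, the variable $Y''$ is therefore almost surely uniform on a set of positive measure. Let $\Theta$ be its conditional distribution function, evaluated at $Y''$. Then $\Theta$ is uniform and independent of $(X,\Xi,\iota)$, which proves (c).

Finally, $t_1$ is a function of $(X,Y)$. On the event in (d) we thus have $t_1=F_1(X,z_n,\Theta)$ for some $n$, where $F_1$ is a fixed measurable function. For each $n$ this has probability zero, since $t_1$ has a continuous law and is independent of $(X,z_n,\Theta)$. □

**Proposition 4.7** *Let $T:\mathcal H\to L^2(\pi)$ be such that $T-P$ is diffuse and $T\nabla f=\pi(f)-f$ for all $f\in L^2(\pi)$. Then there is a deterministic admissible path set which satisfies (L) and*
$$\mathbb E\big(\phi[\gamma]\mid X\big)=T\phi(X)\qquad(\phi\in\mathcal H).\tag{15}$$

**Proof:**
*The correction.* Put $T_0=P+\zeta$, and define
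$$T_1\phi(x)=\mathbb E\big(T_0\phi(V)\mid X=x\big),\qquad T_2\phi(x)=\mathbb E\big(\phi(V,Y)\mid X=x\big).$$
By Lemma 4.6(a) and (12), the law of $(V,Y)$ is at most $Q/\lambda$, and the law of $V$ is at most $\pi/\lambda$. Jensen's inequality shows that $T_1$ and $T_2$ are edge kernels. They are diffuse by Lemma 4.6(b) and property 2. Hence there is a diffuse edge kernel $\xi$ with
$$\xi=T-T_0+T_1-T_2\quad\text{on }\mathcal H.\tag{16}$$
We have $T\nabla f=T_0\nabla f$ and
$$T_1\nabla f(x)=\pi(f)-\mathbb E(f(V)\mid X=x)=T_2\nabla f(x).$$
Thus $\xi\nabla=0$. For almost every $x$, the two marginals of $\xi_x$ therefore coincide. Call them $\bar\xi_x$.

*The paths.* A *link* from $w$ to $v$ is the following random path. Choose $u$ with law $\pi$. Run $\eta_w$ conditioned to end at $u$, and then run backwards an independent copy of $\eta_v$ conditioned to end at $u$. By Lemma 4.5(a), the two halves have the laws of $\eta_w$ and of the reversal of $\eta_v$.

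Given $X=x$ and $V$, sample a Poisson process $(v_1,w_1),\ldots,(v_n,w_n)$ of intensity $\xi_x$, in random order. Form the path
$$x\rightsquigarrow v_1\to w_1\rightsquigarrow v_2\to w_2\rightsquigarrow\cdots\rightsquigarrow v_n\to w_n\rightsquigarrow V\to Y,$$
where each $\rightsquigarrow$ is an independent link and each $\to$ is a single edge. The links are almost surely defined, because their endpoints have absolutely continuous laws.

All this sampling has a conditional law that depends only on $(X,V)$. By Lemma 4.6(c), it can be carried out by a measurable function of $(X,V,\Theta)$. The resulting path $\gamma$ is then a deterministic function of $(X,Y)$.

*The traffic.* For symmetric $\phi\ge0$,
$$\mathbb E\big(\phi[\gamma]\mid X=x\big)=T_0\phi(x)+\xi_x(\phi)+2\bar\xi_x(T_0\phi)+T_1\phi(x)+T_2\phi(x).$$
Every term is bounded from $L^2(Q)$ to $L^2(\pi)$. For the third term, use that the marginals of $Q$ are at most $\pi$. Since $Q$ is symmetric, it follows that $\mathbb E\,\phi[\gamma]\le\mathrm{const}\cdot\|\phi\|_{L^2(Q)}$ for all $\phi\ge0$. This is (L), and it implies that almost surely $q>0$ on all edges of $\gamma$.

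For $\phi\in\mathcal H$ the reversed halves change sign, so the conditional expectation becomes
$$T_0\phi(x)+\int\big(\phi(v,w)+T_0\phi(w)-T_0\phi(v)\big)\,\xi_x(dv,dw)-T_1\phi(x)+T_2\phi(x).$$
The two $T_0$ terms in the integral cancel, because the marginals of $\xi_x$ agree. By (16), what remains is $T\phi(x)$.

*Distinct vertices.* Condition on $X=x$ and on $n$. The variable $V$ and the pairs $(v_l,w_l)$ are independent. All their coordinates have atomless laws, and $v_l\ne w_l$ almost surely. Thus $x$, $V$ and the points $v_l,w_l$ are almost surely distinct.

Now condition also on these points and on the lengths of the two halves of every link. By Lemma 4.5(b), the interior vertices of the links have a joint density. Indeed, for one link it is proportional to the product of the two path densities, with their final variables identified. These vertices are therefore almost surely distinct from each other and from the preceding points.

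Every vertex up to $V$ is a function of $(X,V,\Theta)$. By Lemma 4.6(d), almost surely none of them equals $Y$. □

### 4.4 Proof of Theorem 4.1

We complete the electrical flow to a multiple of an isometry, as in the usual dilation of a contraction by its defect operator. Set
$$T=-G\nabla^*+BC.$$
By (14) and Lemmas 4.2 and 4.4, $T-P$ is diffuse. Since $C\nabla=0$ and $CC^*=I$,
$$T\nabla f=-GLf=\pi(f)-f,\qquad TT^*=GLG+B^2=G+(sI-G)=sI.$$
Let $\Gamma$ be the path set of Proposition 4.7. Comparing (10) with (15) shows that $j(u)=T^*u$ for bounded $u$. By (8),
$$\langle u,N_1u'\rangle=\langle T^*u,T^*u'\rangle_{\mathcal H}=s\langle u,u'\rangle$$
for all bounded $u,u'$. Hence $N_1(x,\cdot)=s\delta_x$ almost everywhere.

The choice $c=0$, $\psi=1$ in (9) gives $\sigma_1^\Gamma\le s$. Letting $s\downarrow\lambda_1^{-1}$ and applying Theorem 3.1 completes the proof. □

**Remark 4.8** Suppose that $K$ has a density but $\pi$ has atoms, as on a finite space. Replace each atom $a$ by an interval of mass $\pi(a)$ and lift $q$. Add $(1-r(a))/\pi(a)$ to the density between points of that interval.

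The new generator acts as $L$ on lifted functions and as the identity on their orthogonal complement. Its gap is therefore $\min(\lambda_1,1)$, and Theorem 4.1 applies to it. Thus paths in the split space determine $\lambda_1$ exactly whenever $\lambda_1\le1$. This condition can always be arranged by replacing $K$ with $K/2$.

## 5 Examples

Theorem 4.1 applies to the crosses, circles, tori and theta kernels of [K 00, Section 6]. The following examples show that the improvement in (5) cannot be obtained by choosing better paths in the earlier bounds.

### 5.1 Products

Let $\pi=\pi_1\otimes\cdots\otimes\pi_d$, where no factor is a point mass. Let $K$ resample coordinate $i$ with probability $p_i$, where $p_1\ge\cdots\ge p_d>0$. This kernel need not have a density. Let $\gamma_{xy}$ change the coordinates of $x$ to those of $y$ in the order $1,\ldots,d$, omitting trivial steps.

Let $E_i$ integrate out the first $i$ coordinates, so that $E_0=I$ and $E_d=\Pi$. Given that the $i$-th update uses the edge $e=(v,w)$, the first $i-1$ coordinates of $X$ retain their product law, and the others equal those of $v$. Thus $\rho(e)=1/p_i$ and
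$$j_e(u)=p_i^{-1}\big(E_{i-1}u(v)-E_{i-1}u(w)\big).$$
By (8), $N_1=\sum_ip_i^{-1}(E_{i-1}-E_i)$. Summation by parts gives
$$N_1+p_d^{-1}\Pi=p_1^{-1}I+\sum_{i<d}\big(p_{i+1}^{-1}-p_i^{-1}\big)E_i.$$
This is a positive kernel of mass $1/p_d$, so $\sigma^\Gamma\le1/p_d$. Functions of the last coordinate show that $\lambda_1\le p_d$. These paths therefore give the classical value exactly:
$$\sigma^\Gamma=\lambda_1^{-1}=\max_ip_i^{-1}.$$

On the other hand, apply (4) to the metric $\sum_ip_i^{-1}1_{\{x_i\ne y_i\}}$. For every path set $\Gamma'$, deterministic or random, and every weight,
$$\kappa^{\Gamma',\omega}\ge\sum_ip_i^{-1}\,\mathbb P(X_i\ne Y_i).$$
For equal $p_i$ and atomless factors, all these bounds lose a factor of at least $d$.

### 5.2 Expanders

Take 3-regular graphs on $n$ vertices whose random walks have gaps bounded away from zero. Replace each vertex by an interval, and let the chain jump to a uniform point in the interval of a random neighbour. Theorem 4.1 gives admissible path sets with $\sigma^\Gamma=O(1)$.

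A ball of radius $R$ contains at most $3\cdot2^R$ vertices. Hence (4), applied to the graph distance, gives
$$\kappa^{\Gamma',\omega}\ge\tfrac12\log_2^2(n/6)\qquad(n\ge6)$$
for all $\Gamma'$ and $\omega$. This is the familiar loss discussed in [Ka 97] and [GM 00].

Electrical flows alone do not give a bounded $\sigma_1^\Gamma$ here. They correspond to $T=-G\nabla^*$, for which $N_1=G$. Let $A$ be the ball of radius $R=\lfloor\frac12\log_2n\rfloor$ about $x$, so that $\pi(A)\le3n^{-1/2}$. With $\beta=1-\lambda_1/2$,
$$2G(x,A)=\sum_{t\ge0}\big((I-\tfrac12L)^t1_A(x)-\pi(A)\big)\ge R(1-\pi(A))-\sum_{t\ge0}\min\big(\pi(A),\sqrt n\,\beta^t\big)=R-o(1).$$
Since $G(x,S)=0$, the total variation of $G(x,\cdot)+c\pi$ is at least
$$\max\big(|c|,\,G(x,A)-|c|\big)\ge\tfrac12G(x,A).$$
By (11) with $u=1$, these flows have $\sigma_1^\Gamma\ge R/4-o(1)$. The circulations in Theorem 4.1 remove this loss.

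### 5.3 A half-line

Let $S$ be the union of intervals $S_0,S_1,\ldots$, with $\mu$ uniform of mass $2^{-n}$ on $S_n$, and with $h=\frac34\,2^{-n}$ there. Set $h(x)k(x,y)=\frac3{10}$ when $x$ and $y$ lie in consecutive intervals, and $k=0$ otherwise.

The index moves up with probability $\frac15$ and, away from $0$, down with probability $\frac45$. This birth-and-death chain has the well-known gap $(\sqrt{4/5}-\sqrt{1/5})^2=\frac15$. On functions of mean zero in each interval, $L$ is multiplication by $r\ge\frac15$. Hence $\lambda_1=\frac15$.

Since $hk$ is constant on edges, $\kappa^\Gamma(p)$ does not depend on $p$. Every admissible path from $S_n$ to $S_0$ has at least $n$ edges, one of which lies in $S_n\times S_{n-1}$. By (2),
$$\kappa^\Gamma(p)\ge\frac{n\,\pi(S_n)\pi(S_0)}{Q(S_n\times S_{n-1})}=\frac{15}{16}\,n\quad\text{for every }n\ge1.$$
Thus $\kappa^\Gamma(p)=\infty$ for every admissible $\Gamma$ and every $p$, whereas $\inf_\Gamma\sigma^\Gamma=5$.
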